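# Monotonicity in the Dimension for Isotropic Pearson Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a walk in $\mathbb R^d$ with finitely many steps, whose directions are independent and uniform on the sphere. The step lengths are independent of the directions and have an arbitrary joint law, which does not depend on $d$. We prove that, for every $d\ge2$ and conditionally on the lengths, the squared distance from the origin decreases in the convex order when $d$ is replaced by $d+1$. Its known convergence to the sum of the squared lengths can therefore be realised as the convergence of a reverse martingale. The statement is false for $d=1$. We also prove that, for $d\ge3$, both tails of the distance in any higher dimension are at most $4.2$ times the corresponding tails in dimension $d$.

## 1. Introduction

A Pearson random walk with $n$ steps in $\mathbb R^d$ ends at the point
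$$
\mathbf S_{d,n}:=\sum_{i=1}^nL_i\mathbf U_i^{(d)} .
$$
Here the directions $\mathbf U_i^{(d)}$ are independent and uniform on the unit sphere, and the vector of lengths $\mathbf L=(L_1,\dots,L_n)$ is independent of them. Manageable expressions for the law of $|\mathbf S_{d,n}|_2$ are rare, and they often require a special relation between $d$ and the law of $\mathbf L$; see Le Caër (2010) and Letac and Piccioni (2014).

Bignamini, Casini and Martinelli (2026) showed that $|\mathbf S_{d,n}|_2^2\to|\mathbf L|_2^2$ almost surely as $d\to+\infty$, whatever the law of $\mathbf L$. Their limit is the conditional mean of $|\mathbf S_{d,n}|_2^2$ in every dimension. We ask whether each additional dimension brings the walk closer to this limit. If so, a computation made in one dimension gives bounds in the others.

**Example 1.1.** For two steps of lengths $a,b$, the squared distance has the law of $a^2+b^2+2ab\,\theta_d$, where $\theta_d$ has density proportional to $(1-u^2)^{(d-3)/2}$ on $(-1,1)$. The variable $\theta_d$ is symmetric and $|\theta_d|$ is stochastically decreasing in $d$. Hence $\mathbb E[\varphi(|\mathbf S_{d,2}|_2^2)]$ is non-increasing in $d$ for every convex $\varphi$.

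This argument cannot be iterated, because averaging over a step does not preserve convexity in the squared distance. Indeed, with three steps the comparison between $d=1$ and $d=2$ fails (Example 6.1). Nor can one work with the matrix of inner products of the directions, which in general is not monotone in the convex order (Example 6.2).

For unit steps, Borwein, Straub and Vignat (2016) observe that the densities concentrate as $d$ grows. They also give a formula for the even moments, from which the monotonicity of these moments can be read. Limit theorems in high dimension are proved by Grundmann (2014) and by Kabluchko and Marynych (2024). The classical comparison theorems for these walks keep the dimension fixed and change the lengths, or replace the steps by Gaussian vectors. See König and Kwapień (2001) and Baernstein and Culverhouse (2002) for moments and bisubharmonic functions, and Pinelis (2016) and Nayar and Tkocz (2018) for upper tails. To our knowledge, no comparison between dimensions for all convex functions was available.

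Our main result (Theorems 4.5 and 5.2) is that
$$
\mathbb E\big[\varphi(|\mathbf S_{d+1,n}|_2^2)\,\big|\,\mathbf L\big]\le\mathbb E\big[\varphi(|\mathbf S_{d,n}|_2^2)\,\big|\,\mathbf L\big]
$$
for all $d\ge2$, all $n$, all laws of $\mathbf L$ and all convex $\varphi$.

The proof is an induction on $n$ for the functions $\varphi(x)=(t-x)_+$, in which the shortest step is removed. If $t$ is not small compared with the square of that step, the resulting loss of convexity is compensated by the gain of Example 1.1. If $t$ is small, we compare the densities pointwise. In that case either the lengths grow geometrically and a change of measure suffices, or two or three lengths are close to each other. The density of the short walk formed by those steps then serves as a new convex test function.

Section 3 contains the preliminary estimates, and Section 4 treats deterministic lengths. In Section 5 we pass to random lengths, construct the reverse martingale and, for $d\ge3$, compare the tails. Section 6 contains counterexamples and applications, including the Dirichlet case.

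## 2. Notation

We write $|\cdot|_2$ for the Euclidean norm and $x_+=\max\{x,0\}$. Convex functions are defined on $[0,+\infty)$ and are finite on $(0,+\infty)$. Their value at $0$ is their limit there, possibly $+\infty$.

For bounded non-negative random variables, $X\le_{cx}Y$ means that $\mathbb E[\varphi(X)]\le\mathbb E[\varphi(Y)]$ for every convex $\varphi$. Equivalently, $\mathbb E[X]=\mathbb E[Y]$ and $\mathbb E[(t-X)_+]\le\mathbb E[(t-Y)_+]$ for every $t>0$.

For a deterministic vector $\ell=(\ell_1,\dots,\ell_m)$ of lengths we set
$$
X_d(\ell):=\Big|\sum_{i=1}^m\ell_i\mathbf U_i^{(d)}\Big|_2^2,\qquad\text{so that}\qquad\mathbb E[X_d(\ell)]=|\ell|_2^2 .
$$
If $d\ge2$, $m\ge2$ and the lengths are positive, $X_d(\ell)$ has a density $g_d(y)=g_d(y;\ell)$. We put
$$
p_d(y;\ell):=y^{1-d/2}g_d(y;\ell).
$$
The density of the endpoint at $\mathbf x\in\mathbb R^d$ is $p_d(|\mathbf x|_2^2;\ell)$ times a constant depending only on $d$. Relations between densities are understood up to null sets.

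We denote by $\theta_d$ the first coordinate of $\mathbf U_1^{(d)}$. For $d\ge2$ its density is $\gamma_d(1-u^2)^k$ on $(-1,1)$, where
$$
k:=\frac{d-3}2,\qquad\gamma_d:=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)} .
$$
Finally, we set
$$
\rho_d:=\frac{\gamma_{d+1}}{\gamma_d},\qquad\kappa_d:=\frac{d-1}d\rho_d,\qquad\tau_2=\tau_3:=\frac12,\qquad\tau_4:=\frac45,\qquad\tau_d:=\frac23\quad(d\ge5).
$$
In particular $\rho_2=\pi/2$, $\rho_3=4/\pi$ and $\rho_4=3\pi/8$.

## 3. Properties of the uniform distribution on the sphere and of short walks

Let $A_d(u):=\mathbb E[(\theta_d-u)_+]$ and $E_d:=A_d-A_{d+1}$. Whenever $|u|\le1$ we write $s=\sqrt{1-u^2}$.

**Proposition 3.1.** *Let $d\ge2$.*

1. *$\kappa_d\le\sqrt{d/(d+1)}\le(2d+1)/(2d+2)$.*
2. *$E_d$ is even, non-negative, and non-increasing on $[0,+\infty)$.*
3. *For $u\in[0,1]$ we have $A_{d+1}(u)\le\kappa_d\,s\,A_d(u)$, and*
$$
A_2(u)\ge\frac{2\sqrt2}{3\pi}(1-u)^{3/2},\qquad A_3(u)=\frac{(1-u)^2}4,\qquad A_4(u)\le\frac{8\sqrt2}{15\pi}(1-u)^{5/2}.\tag{3.1}
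$$

*Proof.* Let $\mathbf G_d$ consist of the first $d$ terms of a standard Gaussian sequence. We have $\mathbb E|\theta_d|=2\gamma_d/(d-1)$, and $\mathbb E|\theta_d|\,\mathbb E|\mathbf G_d|_2$ does not depend on $d$. Hence
$$
\kappa_d=\frac{\mathbb E|\mathbf G_d|_2}{\mathbb E|\mathbf G_{d+1}|_2}=\mathbb E\sqrt{1-\theta_{d+1}^2},
$$
and (1) follows from the Jensen inequality.

The function $E_d$ is even because $A_d(u)-A_d(-u)=-u$. The ratio of the densities of $\theta_{d+1}$ and $\theta_d$ is $\rho_ds$, which decreases in $|u|$. So $E_d'(u)=\mathbb P(\theta_{d+1}>u)-\mathbb P(\theta_d>u)\le0$ for $u\ge0$. Since $E_d$ vanishes on $[1,+\infty)$, this gives (2).

For $0\le u<1$, the substitution $1-w^2=s^2v$ yields
$$
A_d(u)=\gamma_d\int_u^1(w-u)(1-w^2)^kdw=\frac{\gamma_d}2s^{d-1}\int_0^1\omega(v)v^kdv,\qquad\omega(v):=1-\frac u{\sqrt{1-s^2v}} .\tag{3.2}
$$
The function $\omega$ is non-increasing, and $\sqrt v$ has mean $(d-1)/d$ under the probability density proportional to $v^k$ on $(0,1)$. The Chebyshev integral inequality gives the first claim of (3). Using $1-w^2\le2(1-w)$ in the first integral gives (3.1). ∎

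**Lemma 3.2.** *Let $d\ge3$ and $\mu_d:=4\gamma_{d+1}/[d(d+1)(d+5)]$. If $s^2\ge d\tau_d/(d+1)$, then $E_d(u)\ge\mu_ds^d$.*

*Proof.* Let $D(u):=E_d(u)-\mu_ds^d$ on $[0,1]$. Then $D'(0)=D'(1)=D(1)=0$ and
$$
D''(u)=s^{d-4}\Big[\gamma_ds-\gamma_{d+1}s^2-d\mu_d\big(d-2-(d-1)s^2\big)\Big].
$$
Thus $D''$ has at most two zeros in $(0,1)$, and by the Rolle theorem $D$ has at most one zero in $[0,1)$. Moreover $D''$, and hence $D$, is negative just to the left of $1$. So $D(u_0)>0$ implies $D>0$ on $[0,u_0]$. It suffices to check $D(u_0)>0$ for $u_0=4/5$ if $d=3$, for $u_0=3/5$ if $d=4$, and for $u_0=2/3$ if $d\ge5$.

For $d=3$ we have $\mu_3=1/(12\pi)$ and $A_4(u)=\frac2{3\pi}s^3-\frac u\pi(\arccos u-us)$. Therefore
$$
D(4/5)=0.01-\frac{0.162-0.8(\arccos0.8-0.48)}\pi>0.01-\frac{0.0312}\pi>0 .
$$

For $d\ge4$ we have $\rho_ds\le1$ at $u_0$. The function $\omega$ is concave, so $\omega(v)\ge(1-u_0)(1-v)$. By (3.2),
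$$
E_d(u_0)\ge\frac{\gamma_{d+1}}2s^d(1-u_0)\int_0^1(1-v)\Big(\frac{v^k}{\rho_ds}-v^{k+1/2}\Big)dv ,
$$
that is,
$$
\frac{E_d(u_0)}{\mu_ds^d}\ge\frac{(d+5)(1-u_0)}2\Big(\frac1{\kappa_ds}-\frac{d+1}{d+2}\Big).
$$
For $d=4$ we have $\kappa_4=9\pi/32$, and the right-hand side exceeds $1.04$. For $d\ge5$ we have $1/s>1.34$, so by Proposition 3.1(1) it is at least
$$
\frac{d+5}6\Big(0.34+\frac{1.34}{2d+1}+\frac1{d+2}\Big).
$$
This expression increases for $d\ge5$ and exceeds $1.007$ at $d=5$. ∎

We now turn to walks with positive deterministic lengths. Let $r_j$ be the distance from the origin after $j$ steps. As in Kingman (1963), $r_1=\ell_1$ and
$$
r_j^2=r_{j-1}^2+\ell_j^2+2r_{j-1}\ell_j\theta^{(j)},\tag{3.3}
$$
where the $\theta^{(j)}$ are independent copies of $\theta_d$. In particular, with $\delta=|a-b|$ and $N=a+b$,
$$
g_d(y;a,b)=\gamma_d(2ab)^{2-d}\big[(N^2-y)(y-\delta^2)\big]^k,\qquad\delta^2<y<N^2 .\tag{3.4}
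$$
By the Heron formula, the expression in square brackets is symmetric in $a,b,\sqrt y$. Integrating once more in dimension three, we get
$$
g_3(r^2;a,b,c)=\frac{V(r)}{8abc},\qquad V(r):=\text{length of }\big[|a-b|,a+b\big]\cap\big[|r-c|,r+c\big].\tag{3.5}
$$

**Proposition 3.3.** *Let $d\ge2$, $m\ge2$ and $s_j:=\sqrt{1-(\theta^{(j)})^2}$. Then*
$$
p_{d+1}(y;\ell)=\frac{\rho_d^{m-1}}{\sqrt y}\,\mathbb E\big[s_2\cdots s_m\,\big|\,X_d(\ell)=y\big]\,p_d(y;\ell)\le\frac{\rho_d^{m-1}}{\ell_1}\,p_d(y;\ell).
$$

*Proof.* The law of $(\theta^{(2)},\dots,\theta^{(m)})$ in dimension $d+1$ has density $\rho_d^{m-1}s_2\cdots s_m$ with respect to its law in dimension $d$. This proves the identity. By (3.3), $r_j^2=(\ell_j+r_{j-1}\theta^{(j)})^2+r_{j-1}^2s_j^2$. Hence $s_j\le r_j/r_{j-1}$ and $s_2\cdots s_m\le r_m/\ell_1$. ∎

The next result limits the mass that a walk with a long step can put near the origin.

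**Proposition 3.4.** *Let $m\ge2$ and $\ell_1\ge1$.*

1. *If $d\ge3$, then $g_d(y)/[y(3-y)]^k$ is non-decreasing on $(0,1)$. Hence so is $g_d(y)/y^{k/2}$.*
2. *If also $\ell_2\ge1$, then $g_3(y)\ge(2-\sqrt y)\,g_3(w)$ for $1\le y<4$ and $0<w\le y$.*
3. *Let $0<\alpha\le1$. Let $F$ be a bounded Borel function, non-decreasing on $[0,\alpha]$ and non-negative on $[\alpha,+\infty)$, with $\int_0^{2-\alpha}F(r)dr\ge0$. Then $\mathbb E\big[F\big(\sqrt{X_2(\ell)}\big)\big]\ge0$.*

*Proof.* For (1) and (3) we condition on the length of the sum of the steps $2,\dots,m$. This reduces the problem to the density (3.4) with $N>1$ and $N+\delta\ge2$.

(1) We may assume $\delta<1$. On $(\delta^2,1)$, the logarithmic derivative of $(N^2-y)(y-\delta^2)/[y(3-y)]$ is
$$
\frac{\delta^2}{y(y-\delta^2)}-\frac{3-N^2}{(N^2-y)(3-y)} .
$$
This is non-negative if $N^2\ge3$. Otherwise it is at least its value at $y=1$, $N=2-\delta$, which equals $(1-\delta)^3/[2(1-\delta^2)(3-\delta)]\ge0$. The last assertion follows because $\sqrt y(3-y)$ increases on $(0,1)$.

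(3) We may assume $\delta<\alpha$, so that $N>2-\alpha$. On $[\delta,N]$ the distance has distribution function
$$
G(r)=\frac2\pi\arcsin\sqrt{\frac{r^2-\delta^2}{N^2-\delta^2}},
$$
so $G(r)/r$ is non-decreasing on $(0,N]$. Choose $r_0\in[0,\alpha]$ such that $F\le0$ on $[0,r_0)$ and $F\ge0$ on $(r_0,+\infty)$. The case $r_0=0$ is trivial. Otherwise let $\beta=G(r_0)/r_0$. Then $G(r)\le\beta r$ on $[0,r_0]$, and $G'(r)\ge G(r)/r\ge\beta$ on $(r_0,N)$. Since $-F$ is non-negative and non-increasing on $[0,r_0)$, we obtain
$$
\int F\,dG\ge\beta\int_0^{2-\alpha}F(r)dr\ge0 .
$$

(2) We condition on the length of the sum of the steps $3,\dots,m$. By (3.4) and (3.5), $f(r):=g_3(r^2)$ is then concave on its support, which is an interval with right endpoint at least $2$. Hence $f(r)\ge\frac{2-r}{2-r'}f(r')\ge(2-r)f(r')$ for $1\le r'\le r<2$. For $r'<1$ we use $f(r')\le f(1)$, which follows from (1). ∎

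**Lemma 3.5.** *Consider a walk with three steps $a\ge b\ge c\ge1$.*

1. *If $a\le b+c$, there is a convex $\psi$ with $p_3\le\psi\le2.23\,p_2$.*
2. *If $a\le\rho_3^2c$, there is a convex $\psi$ with $p_4\le\psi\le1.975\,p_3$.*

*Proof.* In both cases $a\le b+c$. Let $M=a+b+c$, $r=\sqrt y\in(0,M)$ and $z=r/M$. Then $M^2\le(a+2b)^2\le9ab$ and
$$
V(r)=\min\{2r,\ 2c,\ r+b+c-a,\ M-r\}>0 .
$$
Considering $z\le1/3$ and $z\ge1/3$ separately, we find $\min\{2r,M-r\}\le\frac94r(1-z^2)$. Therefore
$$
p_3(y)=\frac{V(r)}{8abc\,r}\le\psi_0(y):=\frac9{32abc}\Big(1-\frac y{M^2}\Big)_+ .
$$

(1) Let $e_1\le e_2<e_3\le e_4$ be the numbers $(a\pm b)^2$, $(r\pm c)^2$ in increasing order. By (3.4),
$$
p_2(y)=\frac1{\pi^2}\int_{e_2}^{e_3}\frac{dw}{\sqrt{(w-e_1)(w-e_2)(e_3-w)(e_4-w)}}\ge\frac2{\pi e_4},
$$
because $(w-e_1)(e_4-w)\le e_4^2/4$. Now $(a+b)^2\le\frac92ab$ and $(r+c)^2\le ab(1+3z)^2$. The maximum of $(1-z^2)(1+3z)^2$ is attained at $z=(\sqrt{73}-1)/12$ and is less than $5.04$. So $\psi_0/p_2\le5.04\cdot9\pi/64<2.23$, and we take $\psi=\psi_0$.

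(2) We first bound $s_2s_3$. Given $\theta^{(2)}$ and $\theta^{(3)}$, we realise the walk by vectors $\mathbf v_1,\mathbf v_2,\mathbf v_3\in\mathbb R^3$ such that the component of $\mathbf v_3$ orthogonal to $\mathbf v_1+\mathbf v_2$ is orthogonal to both $\mathbf v_1$ and $\mathbf v_2$. Then $|\det(\mathbf v_1,\mathbf v_2,\mathbf v_3)|=abc\,s_2s_3$.

The projections of the $\mathbf v_i$ on the plane orthogonal to their sum are the sides of a triangle, of area $T$ and perimeter $P$. The same determinant has absolute value $2rT$. We have $T\le P^2/(12\sqrt3)$, and $P^2+r^2\le M^2$ by the Minkowski inequality. Thus
$$
\frac{s_2s_3}r\le\frac{M^2-r^2}{6\sqrt3\,abc}\le\frac{\sqrt3}2(1-z^2).
$$
By Proposition 3.3, $p_4$ is bounded by the convex function $\psi(y):=\frac{\sqrt3}2\rho_3^2(1-y/M^2)_+\psi_0(y)$. Moreover
$$
\frac{\psi(y)}{p_3(y)}=\frac{9\sqrt3}{\pi^2}\cdot\frac{2r(1-z^2)^2}{V(r)} .
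$$
Since $\frac54\cdot9\sqrt3/\pi^2<1.975$, it remains to check that $2r(1-z^2)^2$ is at most $5/4$ times each of the four terms that define $V$.

- For $2r$ this is clear.
- For $2c$ it follows from $z(1-z^2)^2\le16/(25\sqrt5)<0.287$ and $M/c\le1+2\rho_3^2<4.25$.
- For $r+b+c-a$, we have $(b+c-a)/M\ge(2-\rho_3^2)/(2+\rho_3^2)>0.104$. The maximum of $2z(1-z^2)^2-\frac54z$ on $[0,1]$ is attained at $z^2=(12-\sqrt{114})/20$ and is less than $0.128<\frac54\cdot0.104$.
- For $M-r$, the maximum of $2z(1-z)(1+z)^2$ is attained at $z=(1+\sqrt{17})/8$ and is less than $1.24$. ∎

## 4. Monotonicity for deterministic step lengths

Fix $d\ge2$. We prove by induction on $n$ the statement
$$
(\mathrm C_n)\qquad X_{d+1}(\ell)\le_{cx}X_d(\ell)\quad\text{for every vector $\ell$ of at most $n$ non-negative lengths.}
$$
After rescaling and removing the shortest step, we shall be in the following setting.

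**Hypothesis 4.1.** Let $m\ge2$ and $\ell_1\ge\dots\ge\ell_m\ge1$. We write $W_d:=X_d(\ell_1,\dots,\ell_m)$.

The first lemma turns the convex order for shorter walks into a comparison of densities, with a constant that does not depend on $m$.

**Lemma 4.2.** *Assume Hypothesis 4.1 and $(\mathrm C_{m-1})$. Then $g_{d+1}(y)\le R_d\sqrt y\,g_d(y)$, where*
$$
R_2:=2.23,\qquad R_3:=1.975,\qquad R_d:=\frac1{\kappa_d\sqrt{\tau_d}}\quad(d\ge4).
$$

*Proof.* We have to show that $p_{d+1}\le R_dp_d$. By Proposition 3.1(1), $\rho_d\kappa_d\le d^2/(d^2-1)$. Using the exact value for $d=4$, we get
$$
\rho_4\kappa_4\sqrt{\tau_4}<0.932,\qquad\rho_d\kappa_d\sqrt{\tau_d}<0.851\quad(d\ge5).\tag{4.1}
$$
So $\rho_d\le R_d$ for every $d\ge2$, and Proposition 3.3 settles the case $\ell_1\ge\rho_d^{m-2}$. From now on we assume $\ell_1<\rho_d^{m-2}$.

Let $\mathbf a$ consist of two or three of the lengths, and let $\ell'$ consist of the others. Put $Z_d:=X_d(\sqrt y,\ell')$, which involves at most $m-1$ steps. By the convolution formula and rotation invariance,
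$$
p_d(y;\ell)=\mathbb E[p_d(Z_d;\mathbf a)].\tag{4.2}
$$
Hence, for every convex $\psi\ge p_{d+1}(\cdot\,;\mathbf a)$, the assumption $(\mathrm C_{m-1})$ gives
$$
p_{d+1}(y;\ell)\le\mathbb E[\psi(Z_{d+1})]\le\mathbb E[\psi(Z_d)].\tag{4.3}
$$

*Case $d=2$.* If $\ell_i>\ell_{i+1}+\ell_{i+2}$ for all $i\le m-2$, then $\ell_{m-j}\ge\rho_2^{j-1}$ by induction on $j$, since $\rho_2^2\le\rho_2+1$. This contradicts our assumption. So three consecutive lengths satisfy the hypothesis of Lemma 3.5(1), and we conclude by (4.2) and (4.3).

*Case $d=3$.* Similarly, $\ell_i\le\rho_3^2\ell_{i+2}$ for some $i$, and we use Lemma 3.5(2).

*Case $d\ge4$.* There is $i\in\{2,\dots,m-1\}$ with $\ell_i<\rho_d\ell_{i+1}$. Take $\mathbf a=(a,b)=(\ell_i,\ell_{i+1})$ and set $x:=1-b/a<1-1/\rho_d$. For $d\ge5$, Proposition 3.1(1) gives $\rho_d\le\frac{d(2d+1)}{2(d^2-1)}\le\frac{2d-3}{2d-4}$. Thus
$$
x<0.1512\quad(d=4),\qquad x<\frac1{2d-3}\quad(d\ge5).\tag{4.4}
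$$
Define
$$
\psi(w):=\gamma_{d+1}(2ab)^{1-d}\frac{((a+b)^2-w)_+^{k+1/2}}{\sqrt w},\qquad\chi(w):=\gamma_d(2ab)^{2-d}\frac{((a+b)^2-w)_+^k}{\sqrt w} .
$$
Since $k+1/2\ge1$, the function $\psi$ is a product of non-negative, non-increasing convex functions, so it is convex. By (3.4) and $b\ge1$,
$$
p_{d+1}(\cdot\,;a,b)\le\psi\le\rho_d\Big(1-\frac x2\Big)\chi,\qquad p_d(w;a,b)=\chi(w)\Big(1-\frac{a^2x^2}w\Big)_+^k .\tag{4.5}
$$

Consider the law of $\sqrt{Z_d}/a$, weighted by $\chi(Z_d)$. The vector $\ell'$ contains $\ell_1\ge a$. So, by Proposition 3.4(1), this measure has on $(0,1)$ a density equal to a non-decreasing function times
$$
\big[r^2(3-r^2)\big((2-x)^2-r^2\big)\big]^k .
$$
Now $(2-x)^2\ge3$, $2k\ge1$, and $r(3-r^2)$ increases on $(0,1)$. Hence the density is also a non-decreasing function times $r(3-r^2)$. The measure is therefore finite. If it is non-zero, its normalisation stochastically dominates the law with density $\frac45r(3-r^2)\le\frac{12}5r$ on $(0,1)$.

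Let $\lambda:=\max\{k,1\}x^2$. Then $1-(1-x^2/r^2)_+^k\le\min\{1,\lambda/r^2\}$, and integration gives
$$
\mathbb E[p_d(Z_d;a,b)]\ge\eta\,\mathbb E[\chi(Z_d)],\qquad\eta:=1-\tfrac65\lambda(1-\log\lambda),
$$
with $\eta=1$ if $\lambda=0$. In view of (4.2), (4.3) and (4.5), it remains to show that
$$
\rho_d\kappa_d\sqrt{\tau_d}\,(1-x/2)\le\eta .
$$
For $d\ge5$, (4.4) gives $\lambda\le\frac{d-3}{2(2d-3)^2}\le\frac1{48}$. Hence $\eta>0.878$, and (4.1) suffices. For $d=4$, the function $\eta$ is concave in $x$ on $[0,0.1512]$, so it is enough to check the endpoints. At $x=0$ we use (4.1). At $x=0.1512$ the left-hand side is less than $0.862$, while $\eta>0.868$. ∎

We next study the effect of one more step, of length $1$. For $t>0$ and $y=r^2>0$ we set
$$
h_d(y):=\mathbb E\big[(t-y-1-2r\theta_d)_+\big]=2rA_d(u),\qquad u:=\frac{y+1-t}{2r} .
$$
In particular $h_d-h_{d+1}=2rE_d(u)\ge0$. For $|u|\le1$, direct computation gives
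$$
s^2=t-\frac{(y-1+t)^2}{4y},\qquad ys^2=t-\frac{(y-1-t)^2}4,\qquad\text{so that}\quad s^2\le\min\Big\{t,\frac ty\Big\}.\tag{4.6}
$$
The function $h_{d+1}$ is continuously differentiable on $(0,+\infty)$, with
$$
h_{d+1}'(y)=-\mathbb P(\theta_{d+1}>u)+\frac{\gamma_{d+1}(1-u^2)_+^{d/2}}{d\,r} .
$$
Since $\partial u/\partial y=(r-u)/(2y)$ and $(r-u)^2=t-s^2$, we obtain
$$
h_{d+1}''(y)=\frac{\gamma_{d+1}s^{d-2}}{2d\,r^3}\big(d\,t-(d+1)s^2\big)\quad\text{if }|u|<1,\qquad h''_{d+1}(y)=0\quad\text{if }|u|>1.\tag{4.7}
$$
So $h_{d+1}$ is convex when $t\ge1+1/d$. The next two lemmas repair the lack of convexity for all $t\ge\tau_d$.

**Lemma 4.3.** *Assume Hypothesis 4.1, $d\ge3$ and $t\ge\tau_d$. Then there is a convex $\psi\ge h_{d+1}$ with $\mathbb E[\psi(W_d)]\le\mathbb E[h_d(W_d)]$.*

*Proof.* Let $\nu:=(-h_{d+1}'')_+$. This function has bounded support and is $O(y^{-3/2})$ at $0$. Hence
$$
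\psi(w):=h_{d+1}(w)+\int_0^{+\infty}(y-w)_+\,\nu(y)dy
$$
is finite and convex. Put $\Phi(y):=\mathbb E[(y-W_d)_+]$. By the Tonelli theorem, it suffices to prove that
$$
\nu(y)\Phi(y)\le2rE_d(u)\,g_d(y)\qquad\text{whenever }\nu(y)>0 .
$$
At such a point $s^2>d\,t/(d+1)$, and in particular $t<2$. By Lemma 3.2, it is then enough to show that
$$
\nu(y)\Phi(y)\le2r\mu_ds^dg_d(y).\tag{4.8}
$$

If $y<1$, Proposition 3.4(1) gives
$$
\Phi(y)\le g_d(y)\int_0^y(y-w)\Big(\frac wy\Big)^{k/2}dw=\frac{16y^2g_d(y)}{(d+1)(d+5)} .
$$
Also $(d+1)s^2-d\,t\le s^2$ by (4.6). So (4.8) follows from (4.7).

If $y\ge1$ and $d\ge4$, then $y-1+t\ge tr$ and $t\ge4/(d+1)$. By (4.6), $s^2\le t-t^2/4\le d\,t/(d+1)$. Hence this case does not occur.

If $y\ge1$ and $d=3$, then $3t/4<s^2\le t/y$, so $y<4/3$. Proposition 3.4(2) gives $\Phi(y)\le y^2g_3(y)/[2(2-r)]$. Moreover $4s^2-3t\le(4-3y)s^2\le(2-r)s^2$. Again (4.8) follows from (4.7). ∎

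In the plane this pointwise argument is too weak, and we use Proposition 3.4(3) instead.

**Lemma 4.4.** *Assume Hypothesis 4.1 and $t\ge1/2$. Then there is a convex $\psi\ge h_3$ with $\mathbb E[\psi(W_2)]\le\mathbb E[h_2(W_2)]$.*

*Proof.* For $t\ge3/2$ we take $\psi=h_3$. In Steps 1–3 we assume $t\le1$, and we write $\sigma=\sqrt t$ and $r=1+\sigma v$. By (3.1),
$$
h_3(r^2)=\frac{\sigma^4(1-v^2)_+^2}{8r},\qquad h_2(r^2)\ge H(r):=\frac2{3\pi}\,\frac{\sigma^3(1-v^2)_+^{3/2}}{\sqrt r} .
$$

*Step 1: construction of $\psi$.* Let $B:=11/160$. We claim that $h_3'\ge-B\sigma^3$. This amounts to
$$
(1-v^2)(\sigma+4v+3\sigma v^2)\le1.1\,(1+\sigma v)^3,\qquad|v|\le1 .
$$
For $v\le0$, the left-hand side is at most $(1+v)^2(1-v)(1+3v)\le(1+v)^3\le(1+\sigma v)^3$. For $v\ge0$, we use $\sigma\ge0.7$ and $\sigma^2\ge1.4\sigma-0.49$. The right-hand side minus the left-hand side is then at least
$$
(1.1-\sigma)-(4-3.3\sigma)v+(2.62\sigma-1.617)v^2+4.37v^3 .
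$$
This is affine in $\sigma$. For $\sigma=0.7$ and for $\sigma=1$, its minimum over $v\ge0$ exceeds $0.02$; the minima are attained near $0.343$ and $0.167$. The claim follows.

Let $r_*:=1+\sigma/2$ and define
$$
\psi(y):=\begin{cases}h_3(r_*^2)+B\sigma^3(r_*^2-y),&y\le r_*^2,\\ h_3(y),&y\ge r_*^2 .\end{cases}
$$
By (4.6) and (4.7), $h_3$ is convex on $[3/2,+\infty)$, and $r_*^2>3/2$. The claim therefore shows that $\psi$ is convex and that $\psi\ge h_3$. We shall apply Proposition 3.4(3) to $F(r):=H(r)-\psi(r^2)$, with $\alpha=1-\sigma/2$.

*Step 2: monotonicity and sign of $F$.* For $-1<v\le-1/2$,
$$
\partial_v\log H=\frac{3|v|}{1-v^2}-\frac\sigma{2(1-\sigma|v|)}>0 .
$$
So $F$ is non-decreasing on $[0,\alpha]$. For $v\ge1/2$ we have $\psi(r^2)=h_3(r^2)\le\frac{3\pi}{16}H(r)$, so $F\ge0$. For $|v|\le1/2$, the inequality $F\ge0$ reads
$$
\frac2{3\pi}(1-v^2)^{3/2}\ge\sqrt r\,(K-Br^2),\qquad K:=\frac{9\sigma}{128r_*}+Br_*^2 .\tag{4.9}
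$$
The left-hand side exceeds $0.1378$. The constant $K$ increases with $\sigma$. The right-hand side is unimodal in $r$, with maximum $\frac45K(K/5B)^{1/4}$ at $r^2=K/(5B)$.

If $\sigma\le0.9$, then $K<0.1882$ and this maximum is less than $0.13$. If $\sigma\ge0.9$, we replace $K$ by its upper bound $0.2016$. The right-hand side of (4.9) is then less than $0.137$ outside $[0.6,1]$, and less than $0.142$ inside. Inside we have $|v|\le4/9$, so the left-hand side exceeds $0.152$. This proves (4.9).

*Step 3: the integral of $F$.* We use the inequality $(1+x)^{-1/2}\ge1-\frac x2+\frac38x^2-\frac5{16}x^3$, valid for $x>-1$. The integrals $I_j:=\int_{-1}^{1/2}v^j(1-v^2)^{3/2}dv$ satisfy
$$
I_0=\frac\pi4+\frac{9\sqrt3}{64},\qquad I_1=-\frac{9\sqrt3}{160},\qquad I_2\ge\frac\pi{32}+\frac1{24}-\frac3{320},\qquad I_3=-\frac{117\sqrt3}{4480} .
$$
Consequently
$$
\frac1{\sigma^4}\int_0^{r_*}F\,dr\ge\frac2{3\pi}\big(1.0289+0.0487\sigma+0.0489\sigma^2+0.0141\sigma^3\big)-\Big(\frac9{128}+\frac{11}{240}\,\frac{(1+\sigma/2)^3}\sigma\Big).
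$$
The right-hand side increases on $(0,1]$. At $\sigma=1/\sqrt2$ it exceeds $0.2318-0.2311>0$. Since $r_*=2-\alpha$, Proposition 3.4(3) proves the lemma for $t\le1$. For later use, at $\sigma=1$ the right-hand side exceeds $0.017$.

*Step 4: the range $1<t<3/2$.* We mark with a bar the objects corresponding to $t=1$, and we set
$$
\psi:=h_3+\bar\psi-\bar h_3\ge h_3 .
$$
By (4.6) and (4.7), wherever $|u|<1$,
$$
h_3''(y)=\frac{3(y+t-1)^2-4ty}{32r^5} .
$$
This expression increases in $t\ge1$, so $h_3''\ge\bar h_3''$ for $\sqrt t-1<r<3/2$. For $r<\sqrt t-1$ we have $h_3''=0>\bar h_3''$. Thus $\psi$ is convex on $[0,9/4]$. It coincides with the convex function $h_3$ on $[9/4,+\infty)$, and its derivative has a non-negative jump at $9/4$. Hence $\psi$ is convex.

For $r\ge1/2$ we have $|u|\le\bar u=r/2$, so $h_2-h_3\ge\bar h_2-\bar h_3$ by Proposition 3.1(2). For $r<1/2$ we only use $h_2\ge h_3$. Therefore
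$$
h_2(r^2)-\psi(r^2)\ge F_1(r):=\begin{cases}\bar h_3(r^2)-\bar\psi(r^2),&r<1/2,\\ \bar F(r),&r\ge1/2 .\end{cases}
$$
Since $\bar h_3(r^2)=r(2-r)^2/8\le\bar H(r)$ on $[0,1/2]$, the function $F_1$ is non-decreasing there. It is non-negative on $[1/2,+\infty)$ by Step 2. Finally,
$$
\int_0^{3/2}F_1\,dr>0.017-\int_0^{1/2}r\Big(\frac2{3\pi}(2-r)^{3/2}-\frac{(2-r)^2}8\Big)dr>0.017-0.014>0 .
$$
Proposition 3.4(3) with $\alpha=1/2$ completes the proof. ∎

**Theorem 4.5.** *For every $d\ge2$, $n\in\mathbb N$ and $\ell\in[0,+\infty)^n$,*
$$
\Big|\sum_{i=1}^n\ell_i\mathbf U_i^{(d+1)}\Big|_2^2\le_{cx}\Big|\sum_{i=1}^n\ell_i\mathbf U_i^{(d)}\Big|_2^2 .
$$

*Proof.* The statement $(\mathrm C_2)$ follows from Proposition 3.1(2). Let $n\ge3$ and assume $(\mathrm C_{n-1})$. We may suppose that $\ell_1\ge\dots\ge\ell_n=1$, so that Hypothesis 4.1 holds with $m=n-1$. The two means are equal. By (3.3), we have to prove that
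$$
\mathbb E[h_{d+1}(W_{d+1})]\le\mathbb E[h_d(W_d)]\qquad\text{for every }t>0 .
$$

If $t\ge\tau_d$, let $\psi$ be given by Lemma 4.3 or Lemma 4.4. Then $(\mathrm C_{n-1})$ yields
$$
\mathbb E[h_{d+1}(W_{d+1})]\le\mathbb E[\psi(W_{d+1})]\le\mathbb E[\psi(W_d)]\le\mathbb E[h_d(W_d)].
$$

If $t<\tau_d$, by Lemma 4.2 it suffices to show that $R_d\,r\,h_{d+1}(y)\le h_d(y)$ for all $y>0$. Here $u>0$, and both sides vanish when $u\ge1$, so we let $u<1$. For $d\ge4$, Proposition 3.1(3) and (4.6) give
$$
r\,\frac{h_{d+1}(y)}{h_d(y)}\le\kappa_d\,rs\le\kappa_d\sqrt t\le\frac1{R_d} .
$$
For $d=2,3$ let $q:=2r(1-u)=t-(r-1)^2$. By (3.1),
$$
r\,\frac{h_3(y)}{h_2(y)}\le\frac{3\pi}{16}\sqrt{rq},\qquad r\,\frac{h_4(y)}{h_3(y)}\le\frac{32}{15\pi}\sqrt{rq} .
$$
The maximum of $r\big(\frac12-(r-1)^2\big)$ over $r>0$ is attained at $r=(4+\sqrt{10})/6$, which gives $\sqrt{rq}<0.7431$. We conclude because
$$
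2.23\cdot\frac{3\pi}{16}\cdot0.7431<0.977,\qquad1.975\cdot\frac{32}{15\pi}\cdot0.7431<0.997 .\qquad∎
$$

## 5. Results in the general case

**Hypothesis 5.1.** Let $n\in\mathbb N$ and let $\mathbf L$ be a random vector in $[0,+\infty)^n$ which does not depend on $d$. For each $d\ge2$, the vectors $\mathbf U_1^{(d)},\dots,\mathbf U_n^{(d)}$ are uniform on the unit sphere of $\mathbb R^d$, independent of each other and of $\mathbf L$.

No integrability is required, because $|\mathbf S_{d,n}|_2$ is bounded conditionally on $\mathbf L$.

**Theorem 5.2.** *Assume Hypothesis 5.1.*

1. *For every convex $\varphi$, the sequence $\mathbb E[\varphi(|\mathbf S_{d,n}|_2^2)\mid\mathbf L]$, $d\ge2$, is almost surely non-increasing. In particular $\mathbb E[|\mathbf S_{d,n}|_2^p]\in[0,+\infty]$ is non-increasing in $d\ge2$ if $p<0$ or $p\ge2$, and non-decreasing if $0<p\le2$.*
2. *On an extension of the probability space there are random variables $M_d$, $d\ge2$, such that $(\mathbf L,M_d)$ has the law of $(\mathbf L,|\mathbf S_{d,n}|_2^2)$ and, almost surely,*
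$$
\mathbb E[M_d\mid\mathbf L,M_{d+1},M_{d+2},\dots]=M_{d+1},\qquad\lim_{d\to+\infty}M_d=|\mathbf L|_2^2 .
$$

*Proof.* Statement (1) is Theorem 4.5 applied conditionally on $\mathbf L$.

For (2) we use the measurable version of the theorem of Strassen (1965) proved by Leskelä and Vihola (2017, Theorem 1.3). It states that, if two probability kernels with finite first moments are in the convex order for every value of the parameter, then they admit martingale couplings that depend measurably on the parameter.

By Theorem 4.5 and disintegration, we obtain kernels $Q_d(\ell,x;\cdot)$ that carry the law of $X_{d+1}(\ell)$ to the law of $X_d(\ell)$, and have mean $x$ for almost every $x$ under the former law. Given $\mathbf L=\ell$, we sample $M_N$ with the law of $X_N(\ell)$, and then $M_{N-1},\dots,M_2$ through these kernels. The resulting laws are consistent in $N$, so the Kolmogorov extension theorem gives the whole sequence.

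Conditionally on $\mathbf L$, this sequence is a bounded reverse martingale, so it converges almost surely. Its conditional mean is $|\mathbf L|_2^2$ and its conditional variance is $\frac4d\sum_{i<j}L_i^2L_j^2$, which identifies the limit. ∎

To pass from convex functions to tails we need the following lemma. For $d=3$ it also follows from the description of polygon spaces through moment polytopes; see Cantarella and Shonkwiler (2016).

**Lemma 5.3.** *If $d\ge3$, $m\ge2$ and $\ell_1,\dots,\ell_m>0$, then $\sqrt{X_d(\ell)}$ has a log-concave density.*

*Proof.* Put $P_j:=(r_{j-1}+r_j)^2-\ell_j^2$ and $Q_j:=\ell_j^2-(r_{j-1}-r_j)^2$, so that $P_j+Q_j=4r_{j-1}r_j$. By (3.3) and (3.4), the vector $(r_2,\dots,r_m)$ is supported on the convex polytope defined by the triangle inequalities for the triples $(r_{j-1},\ell_j,r_j)$. Its density there is proportional to
$$
r_m^{k+1}\prod_{j=2}^m\Big(\frac{P_jQ_j}{4r_{j-1}r_j}\Big)^k=r_m^{k+1}\prod_{j=2}^m\Big(\frac1{P_j}+\frac1{Q_j}\Big)^{-k}.
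$$
Inside the polytope, $P_j$ and $Q_j$ are products of two positive affine functions. So $1/P_j$ and $1/Q_j$ are log-convex, and so is their sum. Since $k\ge0$, the joint density is log-concave. By the theorem of Prékopa (1973), its marginals are log-concave too. ∎

The use of log-concavity in the next proof is a known device; see Pinelis (1998).

**Theorem 5.4.** *Assume Hypothesis 5.1 and let $3\le d\le D$. Then, almost surely, for every $r\ge0$,*
$$
\begin{aligned}
\mathbb P\big(|\mathbf S_{D,n}|_2\le r\mid\mathbf L\big)&\le e\,\mathbb P\big(|\mathbf S_{d,n}|_2\le r\mid\mathbf L\big),\\
\mathbb P\big(|\mathbf S_{D,n}|_2\ge r\mid\mathbf L\big)&\le4.2\,\mathbb P\big(|\mathbf S_{d,n}|_2\ge r\mid\mathbf L\big).
\end{aligned}
$$
*In particular, for every $\varepsilon>0$,*
$$
\sup_{D\ge d}\mathbb P\Big(\big||\mathbf S_{D,n}|_2^2-|\mathbf L|_2^2\big|>\varepsilon\Big)\le4.2\,\mathbb P\Big(\big||\mathbf S_{d,n}|_2^2-|\mathbf L|_2^2\big|>\varepsilon\Big).
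$$

*Proof.* We fix $\mathbf L=\ell$. We may assume that at least two lengths are positive, so that $X_d=X_d(\ell)$ and $X_D=X_D(\ell)$ have densities. If a tail of $X_d$ vanishes, then so does the corresponding tail of $X_D$, by Theorem 4.5. By Lemma 5.3, the distribution function and the survival function of $\sqrt{X_d}$ are log-concave.

Let $G(y):=\mathbb P(X_d\le y)$. It is log-concave, being a non-decreasing log-concave function of $\sqrt y$. Let $x=r^2$ satisfy $0<G(x)<1$. Then there is $\lambda>0$ with $G(y)\le G(x)e^{\lambda(y-x)}$ for all $y$. By Theorem 4.5,
$$
\mathbb P(X_D\le x)\le\lambda\,\mathbb E\big[(x+\lambda^{-1}-X_D)_+\big]\le\lambda\int_{-\infty}^{x+1/\lambda}G(y)dy\le e\,G(x).
$$

Let $T(w):=\mathbb P(X_d\ge w^2)$ for $w\ge0$. We may assume $0<T(r)<1/4.2$. There is $\lambda$ with $T(w)\le T(r)e^{-\lambda(w-r)}$ for all $w\ge0$. Taking $w=0$ gives $\lambda r\ge\log4.2>1$, so $w_0:=r-1/\lambda>0$. By the Markov inequality and Theorem 4.5,
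$$
\mathbb P(X_D\ge r^2)\le\frac{\mathbb E[(X_d-w_0^2)_+]}{r^2-w_0^2}=\frac{\int_{w_0}^{+\infty}2wT(w)dw}{r^2-w_0^2}\le\frac{e\,T(r)}{1-(2\lambda r)^{-1}}\le4.2\,T(r).
$$
The last assertion follows by applying these bounds at $r^2=|\ell|_2^2\pm\varepsilon$, when this is non-negative, and integrating in $\ell$. ∎

## 6. Examples

**Example 6.1.** The assumption $d\ge2$ in Theorem 4.5 is necessary. Let $\ell=(1,1,1)$. In dimension one the directions are random signs, so $X_1(\ell)\in\{1,9\}$ and $\mathbb E[(1-X_1(\ell))_+]=0$. In the plane the walk can end arbitrarily close to the origin, so $\mathbb E[(1-X_2(\ell))_+]>0$.

**Example 6.2.** The variable $X_d(\ell)$ is a linear function of the Gram matrix $C_d:=(\langle\mathbf U_i^{(d)},\mathbf U_j^{(d)}\rangle)_{i,j\le n}$. Nevertheless, Theorem 4.5 does not come from a convex ordering of these matrices.

If $n\ge(d+1)(d+2)/2$, the set of real $n\times n$ correlation matrices has an extreme point of rank $d+1$ (Grone, Pierce and Watkins, 1990). This point belongs to the support of $C_{d+1}$. It lies outside the convex hull of the support of $C_d$, which is compact. The distance from that hull is a convex function whose expectation is zero for $C_d$ and positive for $C_{d+1}$.

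**Example 6.3.** Let $n\ge2$, and let $\mathbf L$ have the symmetric Dirichlet distribution with integer parameter $q\ge1$. By Le Caër (2010), the law of $|\mathbf S_{d,n}|_2^2$ is $\mathrm{Beta}\big(\frac{q+1}2,\frac{(n-1)q}2\big)$ for $d=q+1$, and $\mathrm{Beta}\big(q+1,(n-1)q\big)$ for $d=2q+2$. Theorem 5.2 places every intermediate dimension between these two solvable cases:
$$
\mathrm{Beta}\big(q+1,(n-1)q\big)\le_{cx}|\mathbf S_{d,n}|_2^2\le_{cx}\mathrm{Beta}\Big(\frac{q+1}2,\frac{(n-1)q}2\Big),\qquad q+1\le d\le2q+2 .
$$
The upper bound holds for all $d\ge q+1$, and the lower bound for all $2\le d\le2q+2$. For every $d\ge2q+2$, Theorem 5.4 bounds both tails of $|\mathbf S_{d,n}|_2^2$ by $4.2$ times those of $\mathrm{Beta}(q+1,(n-1)q)$.

**Example 6.4.** The shrinking walk of Serino and Redner (2010) has infinitely many steps, of lengths $\lambda^{i-1}$ with $0<\lambda<1$. Its partial sums converge uniformly, so Theorem 4.5 passes to the limit. In particular, its mean distance from the origin is non-decreasing in $d\ge2$. This mean tends to $(1-\lambda^2)^{-1/2}$, because the variance of the squared distance is $O(1/d)$.
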